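\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Tapes \& Answers: A Simpler Reduction from\\ Stackelberg Equilibria to POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who commits to a policy in a Markov game must account for how the followers will respond. Gerstgrasser and Parkes showed that if this response is computed by querying the leader's policy, then the leader's problem can be written as a single-agent POMDP. Existing proofs build one process for the queries and another for the game, and analyze each in turn. We give a proof with a single process. Playing the game is itself a way of querying the leader, so the whole evaluation of a policy is one query algorithm. Any such algorithm is a POMDP: the state is its random tape and the list of answers so far, and a transition appends an answer. We recover the full theorem, with no bound on the number of queries and no reference to the internal state of the oracle or the followers.
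\end{abstract}

\section{Introduction}

Many design problems have the form of a Stackelberg game. One agent, the \emph{leader}, fixes a strategy, and the others, the \emph{followers}, adapt to it. In \emph{security games} the leader chooses patrols that attackers can study, and in \emph{mechanism design} it chooses rules that participants can exploit. The leader's policy therefore matters twice: it shapes the followers' response, and it is then played against that response.

In this paper we revisit the main theorem of \citet[Theorem~1]{gp2023}, which captures both effects in one partially observable Markov decision process (POMDP), provided that the response is computed through queries to the leader's policy. Our contribution is a simpler proof, in two steps:
\begin{enumerate}
\item We show that every algorithm that queries a policy and reports rewards is a POMDP, whose only transition rule appends an action to a list (Lemma~\ref{lem:replay}).
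\item We apply this once, to the algorithm that computes the response \emph{and then plays the game} (Theorem~\ref{thm:main}).
\end{enumerate}
The earlier proofs are not long, and the saving is in what has to be built and checked. We need no state space for the oracle, no single-agent model of the game with the followers absorbed into it, and no rule for passing from one to the other.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:framework} states the results and compares the argument with earlier ones. Appendix~\ref{app:proof} contains the complete proof, and Appendix~\ref{app:memory} covers leader memory and discounting.

\subsection{Prior Work}

\paragraph{Stackelberg POMDPs.}
\citet{brero2021,brero2022} place the followers' learning dynamics inside the leader's episode. \citet{gp2023} extend this to all query oracles. \citet[Theorem~5.1]{g2026} unify these papers and give the simplest earlier proof that we know of, for finite-horizon games and a bounded number of queries. The theorem, and the idea of an episode made of unrewarded queries followed by play, belong to this line of work. The last two papers also observe that followers who \emph{train} by playing the game only query the leader. We apply their observation to the evaluation episode as well.

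\paragraph{Randomness as Hidden State.}
\citet{ng2000} make the transitions of a given POMDP deterministic by moving all its random numbers into the initial state, and \citet{armstrong2018} proves a related equivalence. Viewing a randomized query algorithm as a random decision tree is classical \citep{yao1977}, as is using a history as a Markov state. Lemma~\ref{lem:replay} combines these standard devices, and we claim no novelty for them.

\paragraph{Simulated Agents.}
In decision theory, \citet{cooper2024} study environments that depend on samples from an agent's policy. They turn each sample into a decision made by a copy of the agent, which is close in spirit to turning a query into a step of a POMDP.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Markov games.}
We work in the model of \citet{gp2023}.

\begin{definition}[Markov Game]
A \emph{Markov game} $\M=(S,A,T,r,\Omega,O,\gamma)$ has states $S$, actions $A_i$ and observations $\Omega_i$ for each agent $i$, and a discount factor $\gamma\in[0,1]$. The stochastic functions $T$, $r$ and $O$ take the current state and joint action, and return the next state, the rewards and the next observations. An episode starts from a fixed distribution of states and observations, and continues until it reaches a terminal state, if ever. A \emph{POMDP} is a Markov game with one agent.
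\end{definition}

As usual, a stochastic function or randomized algorithm is a deterministic one that may also read fresh entries from a \emph{tape} $\omega$ of independent uniform random numbers.\footnote{This covers every probability kernel into a standard Borel space: identify the space with a Borel subset of $\mathbb R$ and apply the quantile function to an entry of the tape. All functions, and all individual steps of algorithms, are taken to be measurable.}

\paragraph{Stackelberg Equilibria.}
One agent $L$ is the leader. A \emph{leader policy} $\pi$ assigns a distribution $\pi(\cdot\mid o)$ on $A_L$ to each $o\in\Omega_L$. We fix an arbitrary class $\Pi$ of policies to which the leader may commit, such as all policies or all deterministic ones. The followers' strategies $\pi_F$ may be randomized, correlated and stateful. A \emph{follower oracle} $\E$ assigns to each $\pi\in\Pi$ a distribution $\E(\pi)$ over equilibria $\pi_F$ of the game that $\pi$ induces among the followers. The choice of equilibrium concept plays no role below.

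\begin{definition}[Stackelberg Equilibrium]
\label{def:stackelberg}
Draw $\pi_F\sim\E(\pi)$, play a fresh episode of $\M$ under $(\pi,\pi_F)$, and let $r_{L,t}$ be the leader's reward at step $t$. Put
\begin{equation}
\label{eq:J}
J(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r_{L,t}\Big].
\end{equation}
The pair $(\pi^*,\E(\pi^*))$ is a \emph{Stackelberg equilibrium} if $\pi^*$ maximizes $J$ over $\Pi$.
\end{definition}

The definition presupposes that the expected returns exist. \citet{gp2023} state it for $\gamma=1$.

\begin{definition}[Query Oracle]
A \emph{query algorithm} is a possibly randomized algorithm whose only access to the leader is to submit an observation $o\in\Omega_L$, the \emph{query}, and receive an action $a\in A_L$, the \emph{answer}. It is \emph{run against $\pi$} if each query $o$ is answered by a fresh draw from $\pi(\cdot\mid o)$. We call $\E$ a \emph{query oracle} if it is implemented by a query algorithm which, run against any $\pi\in\Pi$, halts almost surely and outputs strategies $\pi_F$ with distribution $\E(\pi)$.
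\end{definition}

Queries may be adaptive, and their number may be random and unbounded. The algorithm may also use a description or a simulator of $\M$.

\section{The Leader's Problem as a Single Query Algorithm}
\label{sec:framework}

To evaluate a leader policy, we compute the followers' response and then play the game. Do these two activities need separate models? Do we need to know what the oracle and the followers remember from one step to the next? The answer to both questions is no. We begin with a lemma that mentions neither games nor followers.

\begin{lemma}
\label{lem:replay}
Let $\PP$ be a query algorithm that reports a reward after each answer. There is a POMDP with observations $\Omega_L$ and actions $A_L$ such that, for every policy $\pi$, its sequence of observations, actions and rewards under $\pi$ has the same distribution as the sequence of queries, answers and reports of $\PP$ run against $\pi$.
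\end{lemma}

The reason is that the tape and the answers received so far determine everything that $\PP$ has done. They can therefore serve as the state. The main theorem is one instance of this.

\begin{theorem}[\citealp{gp2023}]
\label{thm:main}
For every Markov game $\M$ and query oracle $\E$ there is a POMDP $\LL$, with observations $\Omega_L$ and actions $A_L$, such that for every $\pi\in\Pi$:
\begin{enumerate}
\item an episode of $\LL$ under $\pi$ consists of the unrewarded queries by which $\E$ computes $\pi_F\sim\E(\pi)$, followed by an episode of $\M$ against $\pi_F$; and
\item the expected total reward of $\pi$ in $\LL$ is $J(\pi)$.
\end{enumerate}
In particular, $\pi^*$ is optimal for $\LL$ within $\Pi$ if and only if $(\pi^*,\E(\pi^*))$ is a Stackelberg equilibrium of $\M$.
\end{theorem}

The original statement refers to the two conditions in Lemma~1 of \citet{gp2023}: the leader's problem must compute the response, and must evaluate the policy against it. Items 1 and 2 spell these conditions out, and we prove them directly.

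The idea is to regard the simulator of $\M$ as one more user of the query interface. When it needs the leader's move, it submits an observation and receives an action, exactly as the oracle does. The oracle followed by the simulator is thus a single query algorithm, and Lemma~\ref{lem:replay} applies. Appendix~\ref{app:proof} gives both proofs in full.

\paragraph{Relation to prior proofs.}
Table~\ref{tab:compare} compares the three arguments. \citet{gp2023} keep the internal states of the oracle, the game and the followers, and trace the dependencies among them in each of two segments. \citet{g2026} take the oracle as a Markov transition system padded to a fixed horizon, and attach a second system that absorbs the followers into the game. They identify the distribution of the response by induction, and then analyze play conditional on the response. In both proofs the state changes its form partway through the episode, so there are two cases to check. Our state keeps one form and one update rule throughout.

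\begin{table}[ht]
\centering
\small
\caption{What each proof of the reduction builds and checks.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{lYYY}
\toprule
& \citet{gp2023} & \citet{g2026} & This paper\\
\midrule
Hidden state & Oracle state; then game and follower states & Oracle state; then response, game state and histories & Tape and list of answers\\
\addlinespace
Markov property & Checked for each segment & Part of the oracle's definition; induced game for play & Append to the list\\
\addlinespace
Value of a policy & Match the policy across segments & Induction over queries, then conditioning & An episode is a run of the experiment defining $J$\\
\addlinespace
Number of queries & No bound stated & Fixed bound & No bound\\
\bottomrule
\end{tabularx}
\end{table}

The price is a hidden state space that is infinite even when the earlier ones are finite. The theorem makes no claim about this space, and the leader never observes it. Nor does it affect sampling: one runs the algorithm forward and draws the tape as needed, at the cost of one oracle call and one play of $\M$ per episode.

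\section{Conclusion}

We have derived the reduction from Stackelberg equilibria to POMDPs from one fact: the experiment that defines the leader's objective touches the leader only through queries. The distinction between computing a response and playing against it matters for choosing the rewards, but it is not needed for the Markov property. For a new training protocol, it therefore suffices to check that the leader is accessed only by queries and that the expected total reward is $J$. Like the original theorem, this identifies the optimal policies. Whether a given learning algorithm finds them is a separate question.

\appendix

\section{Proof and Discussion of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Given a tape $\omega$ and a finite list $h$ of actions, run $\PP$ on $\omega$ and answer its first $|h|$ queries with the entries of $h$. Since $\PP$ has no other access to the leader, this run depends only on $(\omega,h)$. Let $q(\omega,h)$ be its query number $|h|+1$, and let $\rho(\omega,h,a)$ be the reward it reports if that query is answered by $a$.

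Take the pairs $(\omega,h)$ as states, terminal when there is no such query. Start from a random tape and the empty list. In state $(\omega,h)$ the agent observes $q(\omega,h)$, and its action $a$ gives
\[
\text{reward }\rho(\omega,h,a)\qquad\text{and next state }(\omega,ha),
\]
where $ha$ is $h$ with $a$ appended. These depend only on the current state and action, so they define a POMDP.

Under $\pi$, an episode repeats the following for as long as $q(\omega,h)$ exists: draw $a\sim\pi(\cdot\mid q(\omega,h))$, collect $\rho(\omega,h,a)$, and append $a$ to $h$. By the definition of $q$ and $\rho$, this is a run of $\PP$ against $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\PP$ be the following algorithm.
\begin{quote}
Run $\E$, reporting $0$ after each answer, and call its output $\pi_F$. Then simulate a fresh episode of $\M$ in which the followers play $\pi_F$. At step $t$, submit the leader's observation as a query, use the answer as the leader's action, and report $\gamma^t r_{L,t}$.
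\end{quote}
Both $\E$ and the simulation reach the leader only by queries, so Lemma~\ref{lem:replay} turns $\PP$ into a POMDP $\LL$. A run of $\PP$ against $\pi\in\Pi$ is the experiment of Definition~\ref{def:stackelberg}, and its reports add up to the sum in~\eqref{eq:J}. This gives items 1 and 2. By item 2, the value in $\LL$ and $J$ are the same function on $\Pi$, so they have the same maximizers.
\end{proof}

\paragraph{Discussion.}
Two examples may make the state concrete. For the \textbf{meta-RL} oracle of \citet{gp2023}, which asks $k$ fixed questions, the first $k$ entries of $h$ are the follower's context and the rest are the leader's moves in the game. For followers trained by \textbf{reinforcement learning}, the weights, replay buffers and exploration choices are all functions of $(\omega,h)$, which is why the proof never has to mention them.

Lemma~\ref{lem:replay} does not require $\PP$ to halt. Thus $\LL$ is well defined even on lists of answers that no policy in $\Pi$ would produce. The lemma also does not require the oracle's queries to precede play. A protocol that interleaves them, as the Atari experiment of \citet[Appendix~G]{gp2023} does, is a POMDP by the same argument. Its optimal policies in $\Pi$ give Stackelberg equilibria whenever its expected total report equals $J$.

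\section{Theorem~\ref{thm:main}: Memory, Invariance and Discounting}
\label{app:memory}

\paragraph{Leader Memory.}
\citet[Appendix~B]{gp2023} also allow leaders that act on histories or on belief states. Our proof uses no property of the set $\Omega_L$. We may therefore replace it by the set of the leader's finite game histories, or of its belief states, and let the simulator submit the current history or belief as its query. The proof is otherwise unchanged.

\paragraph{Leader Invariance.}
A leader might also carry memory across queries and into play. Call it \emph{invariant} if there is a $\pi\in\Pi$ such that, given the past, its answer to each query $o$ has distribution $\pi(\cdot\mid o)$. Its episodes in $\LL$ are then runs of $\PP$ against $\pi$, so its value is $J(\pi)$, and the theorem extends to optimization over invariant leaders. Some restriction of this kind is needed, and both earlier proofs impose one. Otherwise the leader could show one policy to the oracle and play another \citep[Appendix~C.2]{gp2023}.

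\paragraph{Discounting.}
We placed the factor $\gamma^t$ in the rewards and left $\LL$ undiscounted. To give $\LL$ a discount factor $\beta\in(0,1]$, replace $\rho(\omega,h,a)$ by $\beta^{-|h|}\rho(\omega,h,a)$. This reward is paid at step $|h|$, so the return of every episode is unchanged. The rescaled rewards need not be bounded.

\end{document}
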